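\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\hil}{\mathbb{H}}
\newcommand{\err}{\mathcal{E}}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\one}{\mathbf{1}}

\title{When Reconstruction Predicts Generalization in KRR:\\ A Characterization of Gaussian Universality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines when the reconstruction (training) error of kernel ridge regression predicts its generalization error. Theories based on Gaussian features say that the ratio of the two errors is the same for all learning targets, whereas recent experiments find that it can depend strongly on the target. For arbitrary bounded kernels and arbitrary data distributions, we prove that four asymptotic properties are equivalent: the ratio is independent of the target on some interval of ridge parameters; the diagonal of the inverse regularized kernel matrix is constant; the eigenvalues of the kernel matrix follow the Marchenko--Pastur law of the population spectrum; and the Gaussian eigen-alignment formulas give both errors with vanishing relative error. The only targets excluded are those whose population residual concentrates on a vanishing part of the data. Thus the Gaussian theory is the only theory with a target-independent ratio, and its validity is decided by the unlabeled inputs. The equivalence extends to vanishing regularization under a bound on the posterior variance. We also show that no function of the empirical eigenvalues and alignments estimates the generalization error for all distributions.
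\end{abstract}

\section{Introduction}

This paper studies the relation between reconstruction and generalization in kernel ridge regression (KRR). The eigen-alignment theory of \cite{sollich,bordelon,canatar,jacot,simon} expresses both errors through the kernel eigenvalues and the alignments of the target with the eigenfunctions. It predicts that the generalization error is the reconstruction error times a factor that does not depend on the target. Generalized cross-validation \cite{golub} and the Kernel Alignment Risk Estimator (KARE) \cite{jacot} rely on such a factor. The theory is derived by treating the eigenfunctions as Gaussian variables, which for real data they are not.

Liu, Fokoue, Lange and Krutz \cite{liu} contested this prediction. They used eigenvectors of the kernel matrix as targets, observed that the ratio of the two errors changes with the target, and argued for an analysis without distributional assumptions. Other experiments have found the same prediction accurate on image data \cite{wei,misiakiewicz}. These findings raise two questions. What separates the problems on which the prediction holds from those on which it fails? And can non-Gaussian data obey a different target-independent law, with a corrected factor?

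We answer both. There is no corrected factor: if any target-independent factor works on an interval of ridge parameters, then the Gaussian formulas hold at every positive ridge. This happens exactly when the leverage scores of the training inputs are asymptotically equal. It also happens exactly when the eigenvalues of the kernel matrix have the distribution that Gaussian features would give them.

\subsection{Problem Setup}\label{sec:setup}

For each $n$ we are given a probability space $(\mathcal X,\mu)$ and a measurable positive semidefinite kernel $k$ with separable RKHS $\hil$, normalized so that
\[
k(x,x)\le 1 .
\]
Nothing else is assumed. The space, the distribution and the kernel may change arbitrarily with $n$, and limits are taken as $n\to\infty$. Write $k_x=k(x,\cdot)$ and $\Sigma=\E\,k_x\otimes k_x$. Let $\lambda_i$ be the positive eigenvalues of $\Sigma$, and let $\phi_i$ be the corresponding eigenfunctions, orthonormal in $L^2(\mu)$.

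A \emph{learning target} is a law of $(x,y)$ with $x\sim\mu$ and $0<\E y^2<\infty$. Its alignments are $v_i=\E[y\phi_i(x)]$. The remaining energy $\sigma^2=\E y^2-\sum_iv_i^2$ includes any label noise. Given $n$ independent observations with kernel matrix $K_n$ and a ridge $z>0$, KRR returns $\hat f=\sum_j\alpha_jk_{x_j}$, where $\alpha=(K_n+zI)^{-1}\mathbf y$. Its errors are
\[
\err_{re}=\frac1n\sum_{j=1}^n\big(y_j-\hat f(x_j)\big)^2=\frac{z^2}{n}|\alpha|^2,
\qquad
\err_{ge}=\E_{(x,y)}\big(y-\hat f(x)\big)^2 .
\]

To state the Gaussian predictions, let $\tau=\tau(z)$ be the positive solution of
\begin{equation}\label{eq:tau}
\frac z\tau+\sum_i\frac{\lambda_i}{n\lambda_i+\tau}=1 .
\end{equation}
Then $z\le\tau\le z+1$, and $\tau'=\big(1-\sum_in\lambda_i^2/(n\lambda_i+\tau)^2\big)^{-1}$ lies in $[1,\tau/z]$. For $t>0$, define the \emph{population residual}
\[
g_t=y-w_t(x),\qquad w_t=\sum_i\frac{n\lambda_i}{n\lambda_i+t}\,v_i\phi_i\in\hil .
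\]
The predicted errors are
\begin{equation}\label{eq:pred}
\mathcal P_{ge}=\tau'\,\E g_\tau^2=\tau'\Big(\sigma^2+\sum_i\frac{\tau^2v_i^2}{(n\lambda_i+\tau)^2}\Big),
\qquad
\mathcal P_{re}=\frac{z^2}{\tau^2}\,\mathcal P_{ge}.
\end{equation}

A sequence of targets is \emph{regular at $z$} if the variables $g_\tau^2/\E g_\tau^2$ are uniformly integrable in $n$. This holds whenever $g_\tau$ has bounded kurtosis. For example, an eigenfunction of any rank with bounded fourth moment is regular, with or without Gaussian noise. Regularity does not require smoothness or membership in $\hil$.

Below, $|\cdot|$ is the Euclidean norm and $\|\cdot\|_2$ is the $L^2$ norm of a random variable. The constant $C$ and the constants in $O(\cdot)$ depend only on $z$, and are bounded for $z$ in compact subsets of $(0,\infty)$. Table~\ref{tab:notation} collects the main symbols.

\begin{table}[h]
\centering
\begin{tabular}{cl}
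\toprule
Notation & Meaning\\
\midrule
$\lambda_i,\ v_i$ & Population eigenvalues and alignments\\
$z,\ \tau$ & Ridge and effective ridge\\
$G$ & Inverse of the regularized kernel matrix\\
$q_j$ & $1/G_{jj}$, so that $1-z/q_j$ is the leverage score of $x_j$\\
$g_t$ & Population residual\\
$\err_{re},\ \err_{ge}$ & Reconstruction and generalization errors\\
$\mathcal P_{re},\ \mathcal P_{ge}$ & Their Gaussian predictions\\
\bottomrule
\end{tabular}
\caption{Main notation.}\label{tab:notation}
\end{table}

\section{Main Results}

\subsection{Summary of Results and Contributions}

Let $G=(K_n+zI)^{-1}$ and $q_j=1/G_{jj}$. Our main result, Theorem~\ref{thm:main}, is that the following four properties are equivalent.

\begin{enumerate}
\item[(a)] \textbf{Reconstruction predicts generalization.} For each $z$ in some nonempty open interval, there are factors $\rho_n(z)\ge0$, bounded in $n$, such that
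\[
\frac{\E\,\err_{ge}}{\E[\rho_n(z)\,\err_{re}]}\to1
\]
for every sequence of targets regular at $z$. The factors may depend on $k$, $\mu$ and $x_1,\dots,x_n$, but not on the target or the labels.
\item[(b)] \textbf{The leverage scores are flat.} For every $z>0$, $\Var(q_1)\to0$.
\item[(c)] \textbf{The eigenvalues follow the Marchenko--Pastur law.} For every $z>0$,
\[
\frac1n\E\tr(K_n+zI)^{-1}-\frac1{\tau(z)}\to0 .
\]
\item[(d)] \textbf{The eigen-alignment formulas hold.} For every $z>0$ and every sequence of targets regular at $z$,
\[
\E\Big|\frac{\err_{re}}{\mathcal P_{re}}-1\Big|\to0
\qquad\text{and}\qquad
\E\Big|\frac{\err_{ge}}{\mathcal P_{ge}}-1\Big|\to0 .
\]
\end{enumerate}

The name of (c) refers to \eqref{eq:tau}, which is the Marchenko--Pastur equation \cite{mp} for the Stieltjes transform $1/\tau$. The errors in (d) are relative, so the statement remains informative for top-aligned targets whose errors tend to zero.

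\subsubsection{Comparison to Previous Work}

\begin{enumerate}
\item Earlier theorems on \eqref{eq:pred} give sufficient conditions \cite{hastie,cheng,misiakiewicz}. Ours is necessary and sufficient, and assumes no independence or concentration of the eigenfunctions.
\item The implication (a)$\Rightarrow$(d) identifies when each of \cite{jacot} and \cite{liu} is right about the ratio of the errors. It rests on an exact finite-sample identity that involves only two kinds of target (Proposition~\ref{prop:identity}).
\item In \cite{wei}, a \emph{local} Marchenko--Pastur law, which also constrains the eigenvectors, is taken as a hypothesis. The implication (c)$\Rightarrow$(d) shows that in our setting the law of the eigenvalues is enough.
\item Without flatness, the spectral data of $K_n$ cannot be relied on. Proposition~\ref{prop:twins} gives two problems, one learned well and one almost unlearnable, whose empirical eigenvalues, eigengaps and alignments have exactly the same joint law.
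\end{enumerate}

\subsection{Leave-one-out Characterization of KRR}

A test point can be treated as one more observation, so we work with a sample of general size $N$. We keep the notation $G$, $q_j$ and $\alpha=G\mathbf y$ for this sample. A superscript $(j)$ means that observation $j$ has been removed, with zeros placed in the corresponding entries. Set
\[
S_m=\sum_{j\le m}k_{x_j}\otimes k_{x_j},\qquad R_m=z(z+S_m)^{-1},\qquad c_m(x,x')=\langle k_x,R_mk_{x'}\rangle_\hil .
\]
This is the posterior covariance of a Gaussian process after $m$ observations with noise variance $z$.

\begin{lemma}\label{lem:loo}
The following statements hold.
\begin{enumerate}
\item[(i)] $q_N=z+c_{N-1}(x_N,x_N)$. For all $j$, $z\le q_j\le z+1$ and $\sum_iG_{ij}^2\le z^{-2}$.
\item[(ii)] $G^{(j)}=G-q_jGe_je_j^\top G$. Hence $\alpha^{(j)}=\alpha-q_j\alpha_jGe_j$ and $\mathbf y^\top G^{(j)}\mathbf y=\mathbf y^\top G\mathbf y-q_j\alpha_j^2$.
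\item[(iii)] KRR fitted to labels $b\in\R^N$ without observation $j$ takes the value $b_j-q_j(Gb)_j$ at $x_j$.
\item[(iv)] For fresh independent inputs $x,x'$, we have $\E c_m(x,x')^2\le C/(m+1)$. The difference $c_m(x,x)-c_{m+1}(x,x)$ is nonnegative and has mean at most $C/(m+1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Parts (i)--(iii) are the standard block inversion formulas, together with $\|G\|\le1/z$.

For (iv), take $N=m+2$. The last $2\times2$ block of $G$ is the inverse of $zI+[c_m(x_i,x_j)]_{i,j>m}$. Therefore $|c_m(x_{N-1},x_N)|\le(z+1)^2|G_{N-1,N}|$. By exchangeability and (i), $\E G_{N-1,N}^2\le z^{-2}/(m+1)$. Finally,
\[
c_m(x,x)-c_{m+1}(x,x)=\frac{c_m(x,x_{m+1})^2}{z+c_m(x_{m+1},x_{m+1})}.\qedhere
\]
\end{proof}

By (iii), the leave-one-out residual of observation $j$ is $q_j\alpha_j$. Thus
\begin{equation}\label{eq:errors}
\E\err_{re}=z^2\,\E\alpha_1^2\quad(N=n),\qquad\qquad \E\err_{ge}=\E\, q_1^2\alpha_1^2\quad(N=n+1).
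\end{equation}
The next lemma connects these quantities to the population residual.

\begin{lemma}\label{lem:stein}
Let $N\in\{n,n+1\}$ and $t\in[z,z+1]$. Write $g=g_t$, and let $\mathbf g=(g_1,\dots,g_N)$ denote its values on the sample. Put $\Delta=1-q_1/t$ and $s^2=\E\alpha_1^2+\E g^2$. Then
\begin{equation}\label{eq:first}
\frac1n\E\,\mathbf y^\top G\mathbf y=\frac{\E[gy]}t+\E[g_1\alpha_1\Delta]+O(s^2/n).
\end{equation}
Let $\eta:\R\to\R$ be $1$-Lipschitz with $\eta(0)=0$. Define $\beta=\eta(\alpha)$ and $\beta^{(1)}=\eta(\alpha^{(1)})$ entrywise. Then
\begin{equation}\label{eq:second}
\E[\alpha_1\beta_1]=\E\big[g_1\Delta\,(G\beta)_1\big]+\frac1t\E\big[g_1q_1\big(G(\beta-\beta^{(1)})\big)_1\big]+O(s^2/\sqrt n).
\end{equation}
\end{lemma}

\begin{proof}
The definition of $g$ gives $\E[g\,k_x]=(t/n)w_t$. Let $b\in\R^N$ be a square-integrable function of observations $2,\dots,N$ with $b_1=0$, and let $h=\sum_jb_jk_{x_j}$. Then $\mathbf y^\top b=\mathbf g^\top b+\langle w_t,h\rangle_\hil$. Since $h$ is independent of the first observation,
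\begin{equation}\label{eq:key}
\E\,\mathbf y^\top b=\E\,\mathbf g^\top b+\frac nt\,\E[g_1h(x_1)] .
\end{equation}

First take $b=\alpha^{(1)}$, so that $h(x_1)=y_1-q_1\alpha_1$. By Lemma~\ref{lem:loo}(ii), equation \eqref{eq:key} becomes
\[
\E\,\mathbf y^\top G\mathbf y-\E q_1\alpha_1^2
=N\,\E[g_1\alpha_1]-\E[q_1\alpha_1(G\mathbf g)_1]+\frac nt\big(\E[gy]-\E[g_1q_1\alpha_1]\big).
\]
Exchangeability gives $\E(G\mathbf g)_1^2=\E|G\mathbf g|^2/N\le z^{-2}\E g^2$. Dividing by $n$ proves \eqref{eq:first}.

Next take $b=G^{(1)}\beta^{(1)}$, so that $h(x_1)=-q_1(G\beta^{(1)})_1$. Equation \eqref{eq:key} now reads
\[
\E\,\alpha^{(1)\top}\beta^{(1)}=\E\,\mathbf g^\top G^{(1)}\beta^{(1)}-\frac nt\E\big[g_1q_1(G\beta^{(1)})_1\big].
\]
We have $|\beta|\le|\alpha|$ and $|\beta-\beta^{(1)}|\le|\alpha-\alpha^{(1)}|\le C|\alpha_1|$. By Lemma~\ref{lem:loo}(ii), removing the superscripts from the first two inner products changes them by at most
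\[
C\,(|\alpha|+|\mathbf g|)\,\big(|\alpha_1|+|(G\beta)_1|\big),
\]
which has mean $O(\sqrt n\,s^2)$. The resulting inner products have means $N\E[\alpha_1\beta_1]$ and $N\E[g_1(G\beta)_1]$. Dividing by $n$ proves \eqref{eq:second}.
\end{proof}

\begin{corollary}\label{cor:apriori}
For $n\ge n_0(z)$, $N\in\{n,n+1\}$ and every target, $\E\alpha_1^2\le C\,\E g_\tau^2$. Consequently $\E\err_{re}+\E\err_{ge}\le C\,\E g_\tau^2$.
\end{corollary}

\begin{proof}
Use \eqref{eq:second} with $t=\tau$ and $\eta$ the identity. It gives $\|\alpha_1\|_2^2\le C\|\alpha_1\|_2\|g_\tau\|_2+Cs^2/\sqrt n$, which implies the first claim for large $n$. The second follows from \eqref{eq:errors}.
\end{proof}

\subsection{Relation Between Reconstruction and Generalization}

Define
\[
A(z)=\E q_1\quad(N=n+1),\qquad\qquad B(z)=\E\frac1{q_1}=\frac1n\E\tr G\quad(N=n).
\]
Take $N=n$, and let $q'$ be an independent copy of $q_1$. Lemma~\ref{lem:loo}(iv) gives $A=\E q_1+O(1/n)$, so
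\begin{equation}\label{eq:AB}
AB-1=\E\frac{(q_1-q')^2}{2q_1q'}+O(1/n).
\end{equation}
Hence (b) holds if and only if $A(z)B(z)\to1$ for every $z>0$.

We probe the kernel with two targets. The \emph{noise target} has $y\sim\mathcal N(0,1)$ independent of $x$. The \emph{prior target} is
\[
y=F(x)+\sqrt z\,\xi,\qquad F=\sum_i\sqrt{\lambda_i}\,\xi_i\phi_i,
\]
where all the $\xi$'s are independent standard Gaussians. The function $F$ is drawn once, and errors for this target are also averaged over $F$. Let $r_{\rm noise}(z)$ and $r_{\rm prior}(z)$ be the values of $\E\err_{ge}/\E\err_{re}$ for these two targets.

\begin{proposition}\label{prop:identity}
For every kernel, distribution, sample size and $z>0$,
\[
\log\big(A(z)B(z)\big)=\int_z^\infty\Big(1-\frac{r_{\rm noise}(u)}{r_{\rm prior}(u)}\Big)\frac{-B'(u)}{B(u)}\,du .
\]
The weight $-B'(u)/B(u)$ lies in $(0,1/u]$.
\end{proposition}

\begin{proof}
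Given the inputs, $\alpha$ has covariance $G$ for the prior target and $G^2$ for the noise target. Also $\partial_zG=-G^2$ and $\partial_zq_1=q_1^2(G^2)_{11}$. By \eqref{eq:errors},
\begin{equation}\label{eq:probes}
(\E\err_{ge},\E\err_{re})=
\begin{cases}
(A,\ z^2B)&\text{for the prior target},\\
(A',\ -z^2B')&\text{for the noise target}.
\end{cases}
\end{equation}
The integrand is therefore $-A'/A-B'/B$. Since $A$ and $1/B$ lie in $[z,z+1]$, we have $|AB-1|\le1/z$, so the boundary term at infinity vanishes. The bound on the weight follows from $G^2\preceq G/z$.
\end{proof}

\begin{remark}
By \eqref{eq:AB}, the left-hand side measures the dispersion of the leverage scores. Any such dispersion must therefore appear as a difference between the error ratios of the two targets.
\end{remark}

\begin{proposition}\label{prop:ab}
Property (a) implies property (b).
\end{proposition}

\begin{proof}
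Fix $z$ in the interval of (a). We first show that
\begin{equation}\label{eq:both}
\E\err_{ge}-\E[\rho_n\err_{re}]\to0
\end{equation}
for both probing targets. The noise target is regular and has bounded expected errors, so (a) applies directly.

For the prior target, let $m_p=\E[g_\tau^p\mid F]$. Then $m_2\ge z$. Given $x$, the residual $g_\tau$ is centered Gaussian with variance at most $1+z$, so $\E m_4\le C$. For fixed $M$, every sequence of realizations with $m_4\le M$ is regular. The convergence in (a) is therefore uniform over these realizations. By Corollary~\ref{cor:apriori}, they contribute $o(1)$ to \eqref{eq:both}, and the other realizations contribute at most
\[
C\,\E\big[m_2\one\{m_4>M\}\big]\le C\,\E m_4/\sqrt M .
\]
Letting $M\to\infty$ proves \eqref{eq:both}.

Given the inputs, the two expected reconstruction errors are $z^2\tr G/n$ and $z^2\tr G^2/n$. By eigenvalue interlacing, removing one input changes $\tr G^p$ by at most $z^{-p}$. The Efron--Stein inequality then shows that both quantities have variance $O(1/n)$. We may thus replace $\rho_n$ by its mean $\bar\rho_n$ in \eqref{eq:both}. By \eqref{eq:probes},
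\[
A-\bar\rho_nz^2B\to0,\qquad A'+\bar\rho_nz^2B'\to0 .
\]
The unknown factor cancels when these are combined:
\[
(AB)'=B\,(A'+\bar\rho_nz^2B')+B'\,(A-\bar\rho_nz^2B)\to0 .
\]

This holds throughout the interval. The functions $A$ and $B$ are analytic on $\operatorname{Re}z>0$, where $|A-z|\le1$ and $|B|\le1/|z|$. By Vitali's theorem, $(AB)'\to0$ locally uniformly on the half-plane. For any real $z,Z>0$ it follows that
\[
\limsup_n|A(z)B(z)-1|=\limsup_n|A(Z)B(Z)-1|\le1/Z .
\]
Let $Z\to\infty$ and use \eqref{eq:AB}.
\end{proof}

\subsection{Eigenvalues of the Kernel Matrix}

\begin{proposition}\label{prop:bc}
Properties (b) and (c) are equivalent. When they hold, $q_1-\tau(z)\to0$ in $L^2$ for every $z>0$ and $N\in\{n,n+1\}$.
\end{proposition}

\begin{proof}
\emph{Assume (b).} Apply \eqref{eq:first} to the prior target with $N=n$ and $t=A(z)$, and average over $F$. The left-hand side equals $1$. Given the inputs, $g_1$ and $\alpha_1$ have bounded variances, so $|\E[g_1\alpha_1\Delta]|\le C\,\E|\Delta|\to0$. Hence
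\[
\frac zA+\sum_i\frac{\lambda_i}{n\lambda_i+A}\to1 .
\]
As a function of $A\in[z,z+1]$, this expression has derivative at most $-z/(z+1)^2$. Comparison with \eqref{eq:tau} gives $A-\tau\to0$. By (b) and Lemma~\ref{lem:loo}(iv), $q_1-\tau\to0$ in $L^2$ for both sample sizes. In particular $B-1/\tau\to0$, which is (c).

\emph{Assume (c).} Put $L(z)=\E\log\det(I+K_n/z)$ and
\[
\Gamma(z)=\sum_i\log\Big(1+\frac{n\lambda_i}\tau\Big)+n\Big(\log\frac\tau z-1+\frac z\tau\Big).
\]
By \eqref{eq:tau}, the partial derivative of $\Gamma$ in $\tau$ vanishes. Thus $\Gamma'=n(1/\tau-1/z)$, while $L'=n(B-1/z)$. Both $\Gamma$ and $L$ vanish at infinity, and $|B(u)-1/\tau(u)|\le u^{-2}$. By dominated convergence,
\begin{equation}\label{eq:deficit}
\frac{\Gamma(z)-L(z)}n=\int_z^\infty\Big(B(u)-\frac1{\tau(u)}\Big)du\to0 .
\end{equation}

We now write this difference as a sum of nonnegative terms, by replacing the population covariance with the sample one observation at a time. Define
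\[
L_m=\E\log\det\Big(I+\frac{S_m}z+\frac{n-m}\tau\Sigma\Big),\qquad
M_m=I+\frac{S_{m-1}}z+\frac{n-m}\tau\Sigma .
\]
Then $L_n=L(z)$ and $L_0=\sum_i\log(1+n\lambda_i/\tau)$. For a fresh input $x$, let
\[
p_m=z+\langle k_x,M_m^{-1}k_x\rangle_\hil,\qquad W_m=\tau^{-1}M_m^{-1/2}\Sigma M_m^{-1/2}.
\]
The determinant formula gives
\[
L_m-L_{m-1}=\E\log(p_m/z)-\E\log\det(I+W_m).
\]
Here $\E\tr W_m=(\E p_m-z)/\tau\le C$, and $\|W_m\|\le1/(n-m)$ for $m<n$. Moreover,
\[
0\le\tr W_m-\log\det(I+W_m)\le\min\{1,\|W_m\|\}\tr W_m .
\]
Summing over $m$ yields
\begin{equation}\label{eq:sumrule}
\sum_{m=1}^n\E\Big[\frac{p_m}\tau-1-\log\frac{p_m}\tau\Big]=\Gamma(z)-L(z)+O(\log n).
\end{equation}

Each summand is nonnegative and is at least $\E(p_m-\tau)^2/C$. Fix $\theta\in(0,1/4)$. By \eqref{eq:deficit} and \eqref{eq:sumrule}, there is $m=m(n)\in[(1-\theta)n,n]$ with $\E|p_m-\tau|\to0$.

It remains to compare $p_m$ with $q:=z+c_{n-1}(x,x)$, which has the law of $q_1$. Both are at most $\bar q:=z+c_{m-1}(x,x)$. Lemma~\ref{lem:loo}(iv) gives $\E(\bar q-q)\le C\theta$. Since $R_{m-1}-M_m^{-1}\preceq\frac{n-m}\tau R_{m-1}\Sigma R_{m-1}$, it also gives
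\[
\E(\bar q-p_m)\le\frac{n-m}\tau\,\E c_{m-1}(x,x')^2\le C\theta .
\]
Hence $\limsup_n\E|q_1-\tau|\le C\theta$. As $\theta$ is arbitrary and $q_1$ is bounded, (b) follows.
\end{proof}

\subsection{Reconstruction Error}

Flatness controls most leverage scores, but not all of them. In view of \eqref{eq:errors}, we must show that $\alpha$ does not put a fixed share of its energy on the few exceptional observations.

In this subsection and the next, we assume (b) and fix $z$ and a sequence of targets regular at $z$. We write $g=g_{\tau(z)}$ and rescale the labels so that $\E g^2=1$. By Corollary~\ref{cor:apriori}, $\|\alpha_1\|_2\le C$.

\begin{lemma}\label{lem:ui}
For $N\in\{n,n+1\}$,
\[
\lim_{M\to\infty}\limsup_n\E\big[\alpha_1^2\one\{|\alpha_1|>M\}\big]=0 .
\]
In particular, $\E[\alpha_1^2Z_n]\to0$ whenever $Z_n$ is uniformly bounded and tends to zero in probability.
\end{lemma}

\begin{proof}
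Apply \eqref{eq:second} with $t=\tau$ and the soft threshold $\eta(u)=\operatorname{sign}(u)(|u|-M)_+$. The left-hand side is at least $\frac12\E[\alpha_1^2\one\{|\alpha_1|>2M\}]$.

The first term on the right is at most $C\|g_1\Delta\|_2$. It tends to zero, because $g^2$ is uniformly integrable and $\Delta$ is bounded and tends to zero in probability.

For the second term, recall that $\alpha_i-\alpha_i^{(1)}=q_1\alpha_1G_{i1}$. Also $\beta_i=\beta_i^{(1)}=0$ unless $|\alpha_i|$ or $|\alpha_i^{(1)}|$ exceeds $M$. Therefore
\[
\big|\big(G(\beta-\beta^{(1)})\big)_1\big|\le C|\alpha_1|\sum_iG_{i1}^2\min\Big\{1,\frac{|\alpha_i|+|\alpha_1|}M\Big\}.
\]
Use the first entry of the minimum when $|g_1|>\sqrt M$, and the second otherwise. The matrix $(G_{ij}^2)$ has row and column sums at most $z^{-2}$, so by exchangeability
\[
\E\Big[|\alpha_1|\sum_iG_{i1}^2|\alpha_i|\Big]=\frac1N\E\sum_{i,j}G_{ij}^2|\alpha_i||\alpha_j|\le z^{-2}\E\alpha_1^2 .
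\]
The second term of \eqref{eq:second} is thus at most $C\|g\one\{|g|>\sqrt M\}\|_2+C/\sqrt M$. By regularity, this tends to zero as $M\to\infty$, uniformly in $n$.
\end{proof}

\begin{proposition}\label{prop:re}
Under (b), $\E|\err_{re}/\mathcal P_{re}-1|\to0$.
\end{proposition}

\begin{proof}
Take $N=n$, and define
\[
\Psi(u)=\frac1n\mathbf y^\top(K_n+uI)^{-1}\mathbf y,\qquad
P(u)=\frac{\E[g_{\tau(u)}\,y]}{\tau(u)}=\frac{\sigma^2}{\tau(u)}+\sum_i\frac{v_i^2}{n\lambda_i+\tau(u)} .
\]
Then $\err_{re}=-z^2\Psi'(z)$ and $\mathcal P_{re}=-z^2P'(z)$. Fix $h\in(0,1)$. We claim that
\begin{equation}\label{eq:close}
\limsup_n\E|\Psi(\tilde z)-P(\tilde z)|\le Ch^2\qquad\text{for }\tilde z\in\{z,z+h\}.
\end{equation}
Mark quantities at ridge $\tilde z$ with a tilde. The ratio of the coefficients of $\tilde g$ and $g$ along $\phi_i$ lies in $[1,\tilde\tau/\tau]$, so $\|\tilde g-g\|_2\le Ch$. Since $\tilde\alpha-\alpha=-(\tilde z-z)\tilde G\alpha$, also $\|\tilde\alpha_1-\alpha_1\|_2\le Ch$.

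\emph{The mean.} By \eqref{eq:first}, $\E\Psi(\tilde z)-P(\tilde z)=\E[\tilde g_1\tilde\alpha_1\tilde\Delta]+o(1)$. We split
\[
\tilde g_1\tilde\alpha_1\tilde\Delta
=(g_1\tilde\Delta)\,\tilde\alpha_1+(\tilde g_1-g_1)(\alpha_1\tilde\Delta)+(\tilde g_1-g_1)(\tilde\alpha_1-\alpha_1)\tilde\Delta .
\]
By Proposition~\ref{prop:bc}, $\tilde\Delta\to0$ in probability. The first term has mean $o(1)$ by regularity, and the second by Lemma~\ref{lem:ui}. The third has mean $O(h^2)$.

\emph{The fluctuation.} Let $\E_j$ denote conditioning on the first $j$ observations. By Lemma~\ref{lem:loo}(ii),
\[
\Psi(\tilde z)-\E\Psi(\tilde z)=\frac1n\sum_{j=1}^n(\E_j-\E_{j-1})\big[\tilde q_j\tilde\alpha_j^2\big].
\]
Split each $\tilde q_j\tilde\alpha_j^2$ according to whether $|\tilde\alpha_j|\le2M$. The truncated parts give orthogonal martingale differences and contribute $O(M^2/\sqrt n)$ in $L^2$. The other parts contribute at most $C\,\E[\tilde\alpha_1^2\one\{|\tilde\alpha_1|>2M\}]$ in $L^1$, and
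\[
\tilde\alpha_1^2\one\{|\tilde\alpha_1|>2M\}\le4\alpha_1^2\one\{|\alpha_1|>M\}+4(\tilde\alpha_1-\alpha_1)^2 .
\]
Let $n\to\infty$ and then $M\to\infty$, using Lemma~\ref{lem:ui}. This proves \eqref{eq:close}.

\emph{The derivative.} On $[z,z+1]$ we have $|\Psi''|\le C|\alpha|^2/n$. We also have $|P''|\le C$ there, because $\tau'$ is bounded, $|\tau''|\le2(\tau')^3/\tau$ and $\E g^2=1$. Comparing difference quotients with \eqref{eq:close} gives
\[
\limsup_n\E|\Psi'(z)-P'(z)|\le Ch .
\]
Let $h\to0$, and note that $\mathcal P_{re}=z^2\tau'/\tau^2$ is bounded below.
\end{proof}

\subsection{Generalization Error}

We use the following standard stability bound.

\begin{lemma}[{\cite[Lemma 9]{bousquet}}]\label{lem:be}
Consider a symmetric learning algorithm and a loss with values in $[0,M]$. Let $\delta$ be the expected absolute change of the loss at a fresh point when one of the $n$ observations is removed. Then the test loss and the average leave-one-out loss have mean squared difference at most $M^2/(2n)+3M\delta$.
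\end{lemma}

\begin{proposition}\label{prop:ge}
Under (b), $\E|\err_{ge}/\mathcal P_{ge}-1|\to0$.
\end{proposition}

\begin{proof}
Let $\err_{loo}=\frac1n\sum_jq_j^2\alpha_j^2$, with $N=n$. By Proposition~\ref{prop:bc} and Lemma~\ref{lem:ui},
\[
\E\Big|\err_{loo}-\frac{\tau^2}{z^2}\err_{re}\Big|\le\E\big[|q_1^2-\tau^2|\,\alpha_1^2\big]\to0 .
\]
By Proposition~\ref{prop:re}, it suffices to show that $\E|\err_{ge}-\err_{loo}|\to0$.

We have $\hat f-\hat f^{(1)}=q_1\alpha_1\ell$, where $\ell$ is the KRR fit to the label vector $e_1$. Apply Lemma~\ref{lem:loo}(iii) to the sample of size $n+1$. It gives $\ell(x_{n+1})=-q_{n+1}G_{n+1,1}$, which has mean square $O(1/n)$. By Cauchy--Schwarz, $\E|\hat f(x)-\hat f^{(1)}(x)|=O(n^{-1/2})$.

The loss $\min\{(y-\hat f(x))^2,M\}$ is $2\sqrt M$-Lipschitz in the prediction. By Lemma~\ref{lem:be}, the versions of $\err_{ge}$ and $\err_{loo}$ with this truncated loss differ by $o(1)$ in $L^1$. The two truncation errors have mean at most $\E[q_1^2\alpha_1^2\one\{q_1^2\alpha_1^2>M\}]$, with $N=n+1$ and $N=n$ respectively. By Lemma~\ref{lem:ui}, both vanish when $n\to\infty$ and then $M\to\infty$.
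\end{proof}

The preceding propositions give the main theorem.

\begin{theorem}\label{thm:main}
For every sequence of kernels with $k(x,x)\le1$ and every sequence of input distributions, properties (a), (b), (c) and (d) are equivalent. When they hold, (a) is valid for all $z>0$, both with the factor $\tau^2/z^2$ and with the KARE factor $(z\tr G/n)^{-2}$.
\end{theorem}

\begin{proof}
Proposition~\ref{prop:ab} gives (a)$\Rightarrow$(b), and Proposition~\ref{prop:bc} gives (b)$\Leftrightarrow$(c). Propositions~\ref{prop:re} and~\ref{prop:ge} give (b)$\Rightarrow$(d). By \eqref{eq:pred}, (d) implies (a) with $\rho_n=\tau^2/z^2$.

The KARE factor is bounded. By Proposition~\ref{prop:bc}, it differs from $\tau^2/z^2$ by $o(1)$ in probability. Since $\err_{re}/\mathcal P_{re}\to1$ in $L^1$, it may be used instead.
\end{proof}

\begin{remark}
Property (b) can be examined on one unlabeled sample. The expected sample variance of $G_{11},\dots,G_{nn}$ equals $\Var(G_{11})-\Var(\tr G/n)$, and the last term is $O(1/n)$.
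\end{remark}

\subsection{Vanishing Regularization}

For a power-law spectrum, the regularization induced by the trailing eigenvalues tends to zero. The relevant ridge is then much smaller than $k(x,x)$. Equivalently, we may keep $z$ fixed and scale the kernel up. We write $c_m(x,x';z)$ to display the ridge.

\begin{theorem}\label{thm:small}
Theorem~\ref{thm:main} remains true if $k(x,x)\le1$ is replaced by the following assumption. There are constants $C_0$ and $b\in[0,1)$ such that $k(x,x)\le n^{C_0}$ and, outside an event whose probability decays faster than every power of $n$,
\begin{equation}\label{eq:H}
c_{\lfloor n/2\rfloor}(x,x;z)\le C_0(1+z^b)\qquad\text{for all $x$ and all $z>0$}.
\end{equation}
\end{theorem}

\begin{proof}
Constants may now depend on those in the assumption. The bound $k(x,x)\le1$ was used in three ways.

\emph{First}, it bounded the $q_j$ and the variables $c_m(x,x)$. Lemma~\ref{lem:loo}(iv) was needed only for $m\ge3n/4-1$. Posterior variances decrease when observations are added. By \eqref{eq:H} and a union bound, all these variables are bounded outside an event of superpolynomially small probability. This remains true conditionally on any one observation, because the $\lfloor n/2\rfloor$ inputs in \eqref{eq:H} can be chosen to avoid it.

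On the exceptional event, each integrand that we estimated is at most $n^{O(1)}(|\mathbf y|^2+|\mathbf g|^2)$, or at most $n^{O(1)}$ if it is truncated or involves no labels. Since $\E y^2\le n^{O(1)}\E g_t^2$, this event contributes a negligible amount to every estimate.

\emph{Second}, it bounded several deterministic quantities. Operator convexity of the inverse and \eqref{eq:H} give, for all $x$ and $t>0$,
\begin{equation}\label{eq:lev}
\langle k_x,t(t+n\Sigma)^{-1}k_x\rangle_\hil\le\E c_{\lfloor n/2\rfloor}(x,x;t)\le C_1(1+t^b).
\end{equation}
So the residual of the prior target still has bounded variance given $x$. By \eqref{eq:tau}, $\tau\le z+C_1(1+\tau^b)$. It follows that $\tau$, $A$ and $1/B$ all lie in $[z,z+C_2(1+z^b)]$, and this interval replaces $[z,z+1]$ as their range.

As $z\to\infty$, we obtain $|AB-1|\le C_3z^{b-1}$ and $|B-1/\tau|\le C_3z^{b-2}$, uniformly in $n$. These bounds suffice for Proposition~\ref{prop:ab} and for \eqref{eq:deficit}. Vitali's theorem still applies, because $|c_n(x,x;z)|\le\sqrt2\,c_n(x,x;|z|)$ for $\operatorname{Re}z>0$.

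\emph{Third}, it bounded $\E p_m$ in the derivation of \eqref{eq:sumrule}. For $m>3n/4$, the first step bounds $p_m$, and only these $m$ need the quadratic lower bound on the summands. For $m\le3n/4$, use $M_m\succeq I+n\Sigma/(4\tau)$ and \eqref{eq:lev}.
\end{proof}

\section{Related Work}

Formulas of the form \eqref{eq:pred} were obtained for Gaussian process regression by Sollich \cite{sollich}, and for KRR in \cite{bordelon,canatar,jacot,simon}. Hastie et al.\ \cite{hastie} proved them for linear models in proportional dimension. Cheng and Montanari \cite{cheng} gave dimension-free multiplicative bounds for concentrated features. Misiakiewicz and Saeed \cite{misiakiewicz} treated general kernels, assuming concentration of the top eigenfunctions and a nearly diagonal high-frequency part. They also proved consistency of generalized cross-validation, and asked for weaker and more interpretable conditions. Barzilai and Shamir \cite{barzilai} obtained bounds of the right order under weaker assumptions.

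Wei, Hu and Steinhardt \cite{wei} derived the accuracy of generalized cross-validation from a local Marchenko--Pastur law. Local laws for vectors with dependent coordinates were recently proved in \cite{fan,ma}, under concentration of quadratic forms. For isotropic vectors, Yaskov \cite{yaskov} showed that weak concentration of quadratic forms is necessary and sufficient for the global law to hold for all projections of the data.

Several ingredients of our proofs have precedents. It is classical that generalized and leave-one-out cross-validation coincide when the leverage scores are exactly equal \cite{golub}. It is also classical that the error under the Gaussian prior is the posterior variance. Yaskov \cite{yaskov} deduces concentration from near equality in Jensen's inequality, and Mourtada \cite{mourtada} applies Jensen's inequality to leverage scores. Identity \eqref{eq:sumrule} plays the same role for a general covariance. The interpolation between sample and population covariance resembles that of \cite{cheng}, and the use of exchangeability follows \cite{mr}. We are not aware of earlier versions of Proposition~\ref{prop:identity}, or of the implications from (a) or (c) to (d).

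\section{Examples}

In place of numerical experiments, we give examples that can be computed.

\subsection{Two Problems with the Same Eigen-alignments}

Let $(d_i,u_i)$ be the eigenpairs of $K_n$, with the eigenvectors chosen without reference to the labels. The reconstruction error, KARE and the eigengap estimator of \cite{liu} are all functions of the data $(d_i,u_i^\top\mathbf y)_{i\le n}$.

\begin{proposition}\label{prop:twins}
For every $n$ and $p\in(0,1)$, there are two randomly drawn noiseless problems for the linear kernel, with $k(x,x)\le1$ and $\E y^2=1$, such that the following hold. Laws and expectations include the draw of the problem.
\begin{enumerate}
\item[(i)] The data $(d_i,u_i^\top\mathbf y)_{i\le n}$ have the same law in both problems.
\item[(ii)] In the first, KRR has $\E\err_{ge}\le4(p+z^2)$ for every $z>0$.
\item[(iii)] In the second, every predictor has $\E\err_{ge}\ge1-p$.
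\end{enumerate}
\end{proposition}

\begin{proof}
In both problems, draw $\vartheta\sim\mathcal N(0,I_n)$ once and set $y=\vartheta^\top x/\sqrt p$. Let $\zeta$ be uniform on $\{\pm1\}^n$. In the first problem, $x=D\zeta/\sqrt n$, where the diagonal matrix $D$ has independent Bernoulli$(p)$ entries and is drawn once. In the second, $x=s\zeta/\sqrt n$, with a fresh Bernoulli$(p)$ scalar $s$ for each input.

Let $Z$ be an $n\times n$ matrix of independent signs. The two data matrices have the laws of $ZD/\sqrt n$ and $DZ/\sqrt n$. The transpose of the second has the law of the first, so the eigenvalues have the same law. Given the inputs, the $u_i^\top\mathbf y$ are independent $\mathcal N(0,d_i/p)$ in both problems. This proves (i).

In the first problem, let $V$ be the empirical second-moment matrix of the $r=\tr D$ active coordinates of $\zeta$. Then $\E\err_{ge}=\E\tr[z^2(z+V)^{-2}]/(np)$. For $u\ge0$ we have $z^2/(z+u)^2\le4z^2+4(u-1)^2$. Since $\E r=np$ and $\E\|V-I\|_F^2=\E[r(r-1)]/n\le np^2$, part (ii) follows.

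In the second problem, the data carry no information about the component of $\vartheta$ orthogonal to the span of the inputs. This span has expected dimension at most $np$. The Bayes error is therefore at least $(n-np)/n$.
\end{proof}

Any estimator built from these data thus has bias at least $(1-5p-4z^2)/2$ on one of the two problems, however it uses the eigengaps. The two problems have different population spectra, and (c) compares $K_n$ with the population spectrum. So this is consistent with Theorem~\ref{thm:main}.

\subsection{Unnormalized Kernels}

Suppose that $x=(s,u)$ with $s\in[0,1]$ independent of $u$, and that $k(x,x')=ss'k_0(u,u')$. The kernel $(x^\top x')^2$ on the unit ball has this form when the norm and direction of the input are independent. Then $q_1-z=s_1^2U$ with $U$ independent of $s_1$, so
\[
\Var(q_1)\ge\Var(s^2)\,(\E U)^2\ge\Var(s^2)\,(\E q_1-z)^2 .
\]
If $\Var(s^2)$ is bounded below, Theorem~\ref{thm:main} leaves two possibilities. Either $\tau-z\to0$ for all $z$, and the two errors agree asymptotically for regular targets, or no target-independent factor exists on any interval of ridges. The experiments of \cite{liu} use this kernel, so variation in the input norms is a possible explanation of their findings.

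\subsection{Power-law Spectra}

Let $\lambda_i=n^{a-1}i^{-a}$ with $a>1$. This corresponds to eigenvalues $i^{-a}$ and the vanishing ridge $zn^{1-a}$. Suppose that the $\phi_i$ are uniformly bounded, and that their linear combinations of unit $L^2$ norm are uniformly sub-Gaussian. They need not be independent.

The vector $\sqrt n\,(t+n\Sigma)^{-1/2}k_x$ has second-moment operator at most $I$, with trace $O(nt^{-1/a})$. For a large constant $t$, the covariance bound of \cite[Theorem 9]{kl} shows that its empirical version on $\lfloor n/2\rfloor$ inputs is within $1/2$ in operator norm, with probability $1-e^{-cn}$. On that event $n\Sigma\preceq t+6S_{\lfloor n/2\rfloor}$. For $z\ge1$, the left-hand side of \eqref{eq:H} is then at most a constant times
\[
\sum_i\frac{z\lambda_i}{z+n\lambda_i}\le C_az^{1-1/a},
\]
and it is increasing in $z$. Hence Theorem~\ref{thm:small} applies with $b=1-1/a$.

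\section{Discussion: Limitations and Comparison}

Some restriction on the targets is necessary in (d). Let $\mu$ have an atom $x_0$ of mass $1/n$, and let $k(x,x')=\one\{x=x'=x_0\}$. Then (b) holds. For the target $\phi_1$, however, $\err_{ge}=z^2/(z+n_0)^2$, where $n_0$ counts the observations at $x_0$. This variable does not concentrate.

There are three further limitations. Theorems~\ref{thm:main} and~\ref{thm:small} are asymptotic, whereas \cite{cheng,misiakiewicz} obtain rates under their stronger assumptions. We do not treat exact interpolation, where the reconstruction error vanishes. Finally, our proof of (a)$\Rightarrow$(b) needs an interval of ridges. We do not know whether a target-independent factor at a single ridge forces flatness at that ridge.

Our results agree with \cite{liu} that no fixed multiple of the reconstruction error predicts generalization for all data. They also show that the relation of \cite{jacot} holds well beyond Gaussian features. When the leverage scores are flat, it holds for regular targets aligned with top and trailing eigenfunctions alike, and the eigengaps play no role.

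\section{Conclusion}

We have characterized the problems on which the reconstruction error of KRR predicts its generalization error through a target-independent factor. They are exactly the problems on which the Gaussian eigen-alignment formulas are correct. This class is determined by the unlabeled inputs, through either the flatness of the leverage scores or the Marchenko--Pastur law of the kernel matrix. Outside it, the ratio of the two errors depends on the target somewhere in every interval of ridge parameters.

\end{document}
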